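\documentclass[11pt]{article}
\usepackage{mathtools,amssymb,amsthm}
\usepackage{parskip}
\usepackage[letterpaper,margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem*{theorem*}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem*{definition*}{Definition}

\newcommand{\reals}{\mathbf{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\diag}{\mathbf{diag}}
\newcommand{\Jenv}{J^{\mathrm{env}}}
\newcommand{\Jmc}{J^{\mathrm{mc}}}
\newcommand{\Vy}{V^{\mathrm{yes}}}
\newcommand{\Vn}{V^{\mathrm{no}}}

\title{Sharp Approximation Thresholds for\\ Emissions-Aware Renewable Expansion Planning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a planner who builds renewable capacity to minimize cost plus weighted emissions, while the market dispatches on fuel cost alone.
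Degleris, El Gamal, and Rajagopal treat such problems with gradient descent and a McCormick relaxation, without a worst-case approximation factor.
For linear costs, continuous investments, fixed transmission, and no storage, we determine the best factor attainable in polynomial time, assuming $\mathrm P\neq\mathrm{NP}$.
On a single bus it is an explicit function $\alpha(\rho)$ of the largest ratio $\rho$ by which the merit order inverts the planner's costs.
It equals $4\rho/(3\rho+1)$ for $\rho\le2$ and always stays below $e/(e-1)$.
One linear program and a line search attain it.
In contrast, both the McCormick bound and gradient descent started from the McCormick solution can be off by a factor approaching $\rho$.
On DC networks the threshold is a larger ratio $\sigma$, which the McCormick relaxation already attains, and six buses suffice to make any improvement NP-hard.
Both hardness results apply to computing lower bounds as well as plans.
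\end{abstract}

\section{Introduction}

Many organizations that fund new generation care about emissions but cannot change how the grid is dispatched.
Without a carbon tax, a cheap coal plant runs before a cleaner gas plant.
New wind capacity then displaces the gas first and the coal only later, so its marginal benefit can increase as more is built.
This makes planning nonconvex even when there is no network.

Degleris, El Gamal, and Rajagopal~\cite{DER} study this problem as the main example of \emph{multi-value expansion planning}.
They compute a lower bound from a McCormick relaxation of strong duality, and refine its solution by gradient descent.
Their theorems give convergence to a stationary point, and accuracy of the relaxation when the investments are binary or confined to a small box.
In their largest experiment, the gap between the plan and the bound is 2\% when the planner minimizes cost and 33\% when it also values emissions.
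This raises the question of how small a gap any efficient method can guarantee.

We answer the question for renewable investments with linear costs, fixed transmission, and no storage.
Let $c_1<\dots<c_m$ be the fuel costs of the thermal technologies, and let $h_j$ be the cost of technology $j$ to the planner, emissions included.
The answer depends on the ratios
\begin{equation}\label{eq:ratios}
\rho=\max_{i\le j}\frac{h_i}{h_j},
\qquad
\sigma=\max_{i,j}\frac{h_i/c_i}{h_j/c_j}\ \ge\ \rho .
\end{equation}
On a single bus, the worst-case factor of the method of~\cite{DER}, over all costs with a given $\rho$, is exactly $\rho$.
We improve this to a factor $\alpha(\rho)<e/(e-1)$ (Theorem~\ref{thm:alg}), and show that every smaller factor is NP-hard (Theorem~\ref{thm:bus}).
On DC networks, the relaxation of~\cite{DER} guarantees the factor $\sigma$, and every smaller factor is NP-hard (Theorem~\ref{thm:net}).

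For example, take coal at \$25/MWh and 1 ton/MWh, gas at \$40/MWh and 0.4 ton/MWh, and the weight of \$400/ton used in~\cite{DER}.
The smallest gap that can be guaranteed is then about 15.3\% on a single bus and 240\% on a network.

\section{Literature review}

\paragraph{Emissions-aware planning.}
Bilevel models with emissions goals have been proposed for storage~\cite{OK} and for network expansion~\cite{D21,DER}.
They are solved by heuristics or local methods, with relaxations used to measure the gap on each instance.
Linear bilevel programming is NP-hard in general~\cite{J,HJS}, but this does not determine what can be guaranteed for a dispatch model with given fuel costs.
We know of no earlier approximation threshold for emissions-aware planning.

\paragraph{Bilevel network design.}
The closest results in spirit concern road traffic.
For affine delays, Roughgarden~\cite{Rou} and Bhaskar, Ligett, and Schulman~\cite{BLS} show that edge removal and budgeted improvement, respectively, cannot be approximated better than the price of anarchy $4/3$ unless $\mathrm P=\mathrm{NP}$.
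Theorem~\ref{thm:net} has the same form, although their reductions use growing networks and ours uses six buses.
When investment cost enters the objective, Marcotte~\cite{Mar} and Gairing, Harks, and Klimm~\cite{GHK} beat the price of anarchy by rescaling the capacities of a relaxed solution.
The latter also prove APX-hardness, with a factor that does not match.

\paragraph{Techniques.}
Our relaxation applies the disjunctive formulation of Balas~\cite{Bal} to each scenario, which convexifies the problem in the manner of dual decomposition~\cite{CS}.
Xie and Ahmed~\cite{XA} scale the solution of a convex relaxation to obtain bicriteria guarantees for chance-constrained covering, and this is the nearest precedent for our algorithm.
Analyzing a random scale is familiar from prize-collecting problems~\cite[Section~5.7]{WS}.
Our reduction follows the Label Cover approach to tight hardness~\cite{Fei,BFF}.
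Like~\cite{GRSW}, it applies random linear forms to vectors indexed by labels, and like~\cite{Rag}, it turns a relaxation gap into hardness.
Our contributions are the optimal distribution of scales for each $\rho$, the instances that match it, and the resulting thresholds.

\section{Emissions-aware expansion planning}

\subsection{Dispatch model}

Thermal technology $j$ has fuel cost $c_j$ and emissions rate $e_j\ge0$, where $0<c_1<\dots<c_m$.
With emissions weight $w\ge0$, its cost to the planner is $h_j=c_j+we_j$.
We call $(c,h)$ the \emph{technology table}.
All data are rational.

An instance has a DC network with $n$ buses, incidence matrix $L$, susceptances $B>0$, and line limits $f^{\max}>0$.
It also has $K$ renewable projects with capacities $\eta\in\reals_+^K$, and $S$ equally likely scenarios.
In scenario $s$ the market solves
\begin{equation}\label{eq:dispatch}
\begin{array}{ll}
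\textrm{minimize}\quad & c(g)=\sum_{i,j}c_jg_{ij}\\[0.25em]
\textrm{subject to} & g\ones+y-d_s=Lf,\quad f=\diag(B)L^T\theta,\quad |f|\le f^{\max}\\[0.25em]
& 0\le g\le g_s^{\max},\quad 0\le y\le y_s^0+A_s\eta .
\end{array}
\end{equation}
The variables are the thermal outputs $g\in\reals^{n\times m}$, the renewable outputs $y\in\reals^n$, the flows $f$, and the angles $\theta$.
The vector $d_s$ is demand and $y_s^0$ is existing renewable power.
Column $k$ of $A_s\in[0,1]^{n\times K}$ holds the availability of project $k$ at its bus and is zero elsewhere.
Several projects may share a bus.

\begin{assumption}[Feasibility]
Problem~\eqref{eq:dispatch} is feasible at $\eta=0$ in every scenario.
\end{assumption}

\begin{assumption}[Continuous investments]
Plans lie in $\mathcal H=\{\eta:0\le\eta\le\eta^{\max}\}$ and cost $\gamma^T\eta$, with $\gamma\ge0$.
\end{assumption}

\paragraph{Discussion of assumptions.}
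This is the static model of~\cite{DER} with fixed transmission and without the quadratic regularizer.
Load shedding, where allowed, is represented as a technology.
We do not impose the nondegeneracy assumptions of~\cite{DER}, which on a whole box would prevent the set of binding constraints from changing.

\subsection{Planning problem}

Let $g_s^*(\eta)$ solve~\eqref{eq:dispatch}, with ties broken arbitrarily, and let $h(g)=\sum_{i,j}h_jg_{ij}$.
The planner solves
\begin{equation}\label{eq:plan}\tag{P1}
\textrm{minimize}\quad J(\eta)=\gamma^T\eta+\frac1S\sum_{s=1}^S h(g_s^*(\eta))
\qquad\textrm{subject to}\quad\eta\in\mathcal H .
\end{equation}
We write $J^*$ for the optimal value.

\begin{definition*}[Approximation and hardness]
An \emph{$r$-approximation} is an algorithm that returns a plan with $J(\eta)\le rJ^*$.
An \emph{$r$-bound} is an algorithm that returns a number in $[J^*/r,J^*]$.
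A class of instances is \emph{$r$-hard} if, for every $r'<r$, a polynomial-time $r'$-approximation or $r'$-bound for the class implies $\mathrm P=\mathrm{NP}$.
\end{definition*}

\paragraph{Single bus.}
When $n=1$, we write $A_s=a_s^T$ and absorb $y_s^0$ into $d_s$.
The market serves the net load $x=d_s-a_s^T\eta$ in merit order.
With cumulative capacities $\Gamma_{sj}=\sum_{i\le j}g_{si}^{\max}$, the planner's cost is
\begin{equation}\label{eq:phi}
\phi_s(x)=\sum_{j=1}^m h_j\min\{(x-\Gamma_{s,j-1})_+,\ g_{sj}^{\max}\},\qquad x\le\Gamma_{sm}.
\end{equation}
We will also use the rates $\underline h_j=\min_{j'\ge j}h_{j'}$.
They are nondecreasing in $j$ and satisfy $\underline h_j\le h_j\le\rho\,\underline h_j$.

\subsection{McCormick relaxation}

The \emph{carbon tax relaxation} of~\eqref{eq:plan} lets the planner choose any feasible dispatch in each scenario.
The relaxation of~\cite{DER} adds dual variables and requires the fuel cost to be at most the dual objective, up to an optional slack.
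Each product of a dual variable with an affine function of $\eta$ is replaced by a variable in its McCormick envelope.
We take the physical limits as the bounds on the dispatch, and allow any valid bounds on the dual variables.
The constraints of~\eqref{eq:dispatch} are jointly linear in $\eta$ and the dispatch, so they are kept exactly.
Let $\Jmc\le J^*$ be the optimal value and $\eta^{\mathrm{mc}}$ an optimal plan.

\begin{lemma}[Baseline guarantee]\label{lem:base}
On any network, $J(\eta^{\mathrm{mc}})\le\sigma\Jmc$.
On a single bus, $J(\eta^{\mathrm{mc}})\le\rho\Jmc$.
\end{lemma}

\begin{proof}
Fix a scenario and the plan $\eta^{\mathrm{mc}}$.
Let $g$ be the dispatch chosen by the relaxation and $g^*$ the market dispatch.
Since $c(g^*)\le c(g)$, we have $h(g^*)\le\max_j(h_j/c_j)\,c(g)\le\sigma h(g)$.
On a single bus the merit order also minimizes $\underline h^Tg$, so $h(g^*)\le\rho\,\underline h^Tg^*\le\rho\,\underline h^Tg\le\rho h(g)$.
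Average over scenarios and add the nonnegative investment cost.
\end{proof}

\section{Illustrative examples}\label{sec:ex}

In this section we show that the factor $\rho$ in Lemma~\ref{lem:base} is tight as a function of $\rho$, for both the bound and the plan.

\paragraph{Dispatch model.}
Fix $\rho>1$ and $0<\epsilon<\min\{1,\rho-1\}$.
There is one bus and one scenario, with demand $1+2\epsilon$.
Coal has capacity $1$ and $h_1=\rho$.
Gas has capacity $1+\epsilon$ and $h_2=1$.
The fuel costs satisfy $c_1=(1-\epsilon/2)c_2$.
One wind project has availability $1$ and $\eta^{\max}=5$.

The optimal fuel cost is $(1+3\epsilon/2)c_2$ at $\eta=0$ and zero at $\eta=5$.
Mix the exact primal-dual solutions at these two plans with weights $1-\epsilon/5$ and $\epsilon/5$.
By convexity this gives a feasible point of the McCormick relaxation with $\eta=\epsilon$ and dual objective
\[
(1-\epsilon/5)(1+3\epsilon/2)c_2\ \ge\ (1+\epsilon)c_2 .
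\]
The point therefore stays feasible if we replace its dispatch by the one that serves the net load $1+\epsilon$ entirely from gas.
Its objective is then $\gamma\epsilon+1+\epsilon$.

\paragraph{A weak bound.}
Let $\gamma=\rho$.
Wind never saves more than it costs, so $J^*=J(0)=\rho+2\epsilon$.
Since $\Jmc\le1+(\rho+1)\epsilon$, the ratio $J^*/\Jmc$ tends to $\rho$ as $\epsilon\to0$.

\paragraph{A poor plan.}
Let $\gamma=1+\epsilon$.
The plan $\eta=\epsilon$ with the all-gas dispatch is now the unique optimum of the carbon tax relaxation, so $\eta^{\mathrm{mc}}=\epsilon$.
On $[0,2\epsilon]$ we have $J(\eta)=\rho+2\epsilon+\epsilon\eta$.
Projected gradient descent from $\eta^{\mathrm{mc}}$ thus stays in $[0,\epsilon]$ for any step sizes, and its cost exceeds $\rho$.
However, $J(1+2\epsilon)=(1+\epsilon)(1+2\epsilon)$ tends to $1$.

\section{Scaling algorithm for a single bus}

We now give a method whose factor stays bounded as $\rho$ grows.
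It solves a different relaxation and then overbuilds the resulting plan.

\subsection{Convex envelope relaxation}

Allow each scenario its own random plan in $\mathcal H$, and require only that these plans have a common mean $\eta$.
Grouping outcomes by the marginal technology $j$ leads to the linear program
\begin{equation}\label{eq:env}\tag{P2}
\begin{array}{ll}
\textrm{minimize}\quad & \gamma^T\eta+(1/S)\sum_{s,j}\big(\phi_s(\Gamma_{s,j-1})\,\omega_{sj}+h_jv_{sj}\big)\\[0.25em]
\textrm{subject to} & \sum_j\omega_{sj}=1,\quad \sum_j\eta_{sj}=\eta,\quad \omega_{sj}\ge0\\[0.25em]
& 0\le\eta_{sj}\le\omega_{sj}\eta^{\max},\quad 0\le v_{sj}\le\omega_{sj}g_{sj}^{\max}\\[0.25em]
& a_s^T\eta_{sj}+v_{sj}\ge\omega_{sj}(d_s-\Gamma_{s,j-1}),
\end{array}
\end{equation}
with variables $\eta,\eta_{sj}\in\reals^K$ and $\omega_{sj},v_{sj}\in\reals$.
We write $\Jenv$ for its optimal value.

\subsection{Scaling}

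\begin{center}
\fbox{\begin{minipage}{0.8\linewidth}
\textbf{Algorithm 1:} \textit{Relax and scale}\\[0.4em]
\textbf{given:} a single-bus instance\\
\hspace*{2em}1. solve~\eqref{eq:env} to obtain a mean plan $\bar\eta$\\
\hspace*{2em}2. let $\eta(t)=\min\{t\bar\eta,\eta^{\max}\}$, taken entrywise\\
\hspace*{2em}3. return a plan $\hat\eta=\eta(t)$ that minimizes $J(\eta(t))$ over $t\ge1$
\end{minipage}}
\end{center}

To state the guarantee, let $\rho>1$ and $\kappa=1-1/\rho$.
Define $\nu\in(0,1)$, $\beta$, and $\alpha(\rho)$ by
\begin{equation}\label{eq:alpha}
\sum_{j\ge0}(\kappa^j-\nu)_+=1,
\qquad
\beta=\prod_{j\ge0}\min\{1,\nu/\kappa^j\},
\qquad
\alpha(\rho)=\frac1{1-\beta}.
\end{equation}
The sum decreases continuously and strictly from $\rho$ to $0$ as $\nu$ goes from $0$ to $1$, so $\nu$ is unique.
We set $\alpha(1)=1$.
For $\rho\le2$ we get $\nu=\kappa/2$ and $\beta=\kappa/4$, and so $\alpha(\rho)=4\rho/(3\rho+1)$.
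Some rounded values are shown below.
\[
\begin{array}{c|cccccc}
\rho & 1.5 & 2 & 3 & 4 & 10 & \to\infty\\\hline
\alpha(\rho) & 1.091 & 1.143 & 1.207 & 1.248 & 1.353 & 1.582
\end{array}
\]

\begin{theorem}[Single-bus guarantee]\label{thm:alg}
On every single-bus instance, Algorithm~1 runs in polynomial time and
\[
\Jenv\le J^*\le J(\hat\eta)\le\alpha(\rho)\,\Jenv .
\]
Moreover, $\alpha(\rho)<e/(e-1)$, and $\alpha(\rho)\to e/(e-1)$ as $\rho\to\infty$.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:alg}.
\end{proof}

\paragraph{Use as an initialization.}
The factor does not depend on the number of projects, the number of scenarios, or the width of the box.
Running the gradient method of~\cite{DER} from $\hat\eta$ and keeping the best iterate preserves it.

\section{Matching lower bounds}

We first show that a gap in the convex envelope relaxation with one project yields NP-hardness with many projects.
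We then apply this to a single bus and to a network.

\subsection{From relaxation gaps to hardness}

Fix a rational $\gamma_0>0$ and Lipschitz functions $F_1,\dots,F_N:\reals_+\to\reals_+$.
Let $Z_1,\dots,Z_N$ be nonnegative random variables with mean one, each taking finitely many rational values with rational probabilities.
Define
\[
\Vy=\gamma_0+\sum_{j=1}^N\E F_j(Z_j),
\qquad
\Vn=\inf_{t\ge0}\Big(\gamma_0t+\sum_{j=1}^NF_j(t)\Big).
\]
Thus $\Vn$ is the optimal value of a problem with one project, and $\Vy$ is the value of a relaxed solution with mean plan $1$.

\begin{theorem}[Gap to hardness]\label{thm:gap}
Consider objectives $J(\eta)=\gamma^T\eta+\sum_j\E F_j(\mathbf a_j^T\eta)$ on $[0,1]^K$.
The input consists of $\gamma\ge0$ and $N$ equally long lists of nonnegative rational vectors, and $\mathbf a_j$ is uniform on the $j$th list.
For every $\epsilon>0$, it is NP-hard to distinguish $\min J\le\Vy$ from $\min J\ge\Vn-\epsilon$, provided $\Vy<\Vn-\epsilon$.
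\end{theorem}

\begin{proof}
See Appendix~\ref{app:gap}.
\end{proof}

In the reduction, the relaxed solution can be realized by choosing projects whose availabilities rise and fall together.
Finding such projects encodes a Label Cover instance.
If that instance has no good labeling, the fluctuations of every affordable portfolio average out, and the planner faces the one-project problem.

\subsection{Single bus}

\begin{theorem}[Single-bus hardness]\label{thm:bus}
For every technology table with $\rho>1$, the single-bus instances with that table are $\alpha(\rho)$-hard.
This holds with only two thermal units, whose capacities are the same in all scenarios.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:bus}.
\end{proof}

Algorithm~1 is therefore optimal in the worst case for each table separately, unless $\mathrm P=\mathrm{NP}$.
The same is true of the bound $\Jenv$.

\subsection{Meshed networks}

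The analysis of scaling uses the fact that, on one bus, more renewable power never raises the planner's operating cost.
Loop flows remove this property.
We construct a network in which more wind moves the dispatch from a dirty unit to a clean one and then back, while the fuel cost barely changes.

\begin{theorem}[Network hardness]\label{thm:net}
For every technology table with $\sigma>1$, the six-bus instances with that table are $\sigma$-hard.
This holds with only two thermal units, with all projects at one bus, and with scenarios that differ only in the availability of the projects.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:net}.
\end{proof}

By Lemma~\ref{lem:base}, the McCormick relaxation therefore has the best possible worst-case factor on DC networks, unless $\mathrm P=\mathrm{NP}$.
The hard network depends on how closely we approach $\sigma$, and two of its lines have very small limits.
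The theorem does not predict the gap on any particular grid.

\section{Conclusion}

For emissions-aware renewable planning with linear costs, fixed transmission, and no storage, the approximation threshold is $\alpha(\rho)$ on a single bus and $\sigma$ on DC networks.
In the first case, the unbounded worst-case factor of the method of~\cite{DER} can be reduced below $e/(e-1)$.
In the second, its factor cannot be improved unless $\mathrm P=\mathrm{NP}$.

The hardness results extend to every planning model that contains ours.
The guarantee for Algorithm~1 does not cover storage or investment in thermal capacity.
We leave the thresholds for these cases, and for radial networks, open.

\begin{thebibliography}{99}\small
\bibitem{DER} A.~Degleris, A.~El Gamal, and R.~Rajagopal. Gradient methods for scalable multi-value electricity network expansion planning. arXiv:2404.01255, 2024.
\bibitem{OK} D.~Olsen and D.~Kirschen. Profitable emissions-reducing energy storage. arXiv:1909.11034, 2019.
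\bibitem{D21} A.~Degleris, L.~Fuentes, A.~El Gamal, and R.~Rajagopal. Emissions-aware electricity network expansion planning via implicit differentiation. \emph{NeurIPS Workshop on Tackling Climate Change with Machine Learning}, 2021.
\bibitem{J} R.~Jeroslow. The polynomial hierarchy and a simple model for competitive analysis. \emph{Math. Program.}, 32, 1985.
\bibitem{HJS} P.~Hansen, B.~Jaumard, and G.~Savard. New branch-and-bound rules for linear bilevel programming. \emph{SIAM J. Sci. Stat. Comput.}, 13, 1992.
\bibitem{Rou} T.~Roughgarden. On the severity of Braess's paradox: designing networks for selfish users is hard. \emph{J. Comput. Syst. Sci.}, 72, 2006.
\bibitem{BLS} U.~Bhaskar, K.~Ligett, and L.~Schulman. The network improvement problem for equilibrium routing. arXiv:1307.3794, 2013.
\bibitem{Mar} P.~Marcotte. Network design problem with congestion effects: a case of bilevel programming. \emph{Math. Program.}, 34, 1986.
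\bibitem{GHK} M.~Gairing, T.~Harks, and M.~Klimm. Complexity and approximation of the continuous network design problem. arXiv:1307.4258, 2013.
\bibitem{Bal} E.~Balas. Disjunctive programming: properties of the convex hull of feasible points. \emph{Discrete Appl. Math.}, 89, 1998.
\bibitem{CS} C.~Car{\o}e and R.~Schultz. Dual decomposition in stochastic integer programming. \emph{Oper. Res. Lett.}, 24, 1999.
\bibitem{XA} W.~Xie and S.~Ahmed. Bicriteria approximation of chance-constrained covering problems. \emph{Oper. Res.}, 68, 2020.
\bibitem{WS} D.~Williamson and D.~Shmoys. \emph{The Design of Approximation Algorithms}. Cambridge University Press, 2011.
\bibitem{Fei} U.~Feige. A threshold of $\ln n$ for approximating set cover. \emph{J. ACM}, 45, 1998.
\bibitem{BFF} S.~Barman, O.~Fawzi, and P.~Ferm\'e. Tight approximation guarantees for concave coverage problems. arXiv:2010.00970, 2020.
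\bibitem{GRSW} V.~Guruswami, P.~Raghavendra, R.~Saket, and Y.~Wu. Bypassing UGC from some optimal geometric inapproximability results. \emph{ACM Trans. Algorithms}, 12, 2016.
\bibitem{Rag} P.~Raghavendra. Optimal algorithms and inapproximability results for every CSP? \emph{STOC}, 2008.
\bibitem{ALMSS} S.~Arora, C.~Lund, R.~Motwani, M.~Sudan, and M.~Szegedy. Proof verification and the hardness of approximation problems. \emph{J. ACM}, 45, 1998.
\bibitem{Raz} R.~Raz. A parallel repetition theorem. \emph{SIAM J. Comput.}, 27, 1998.
\bibitem{Sch} A.~Schrijver. \emph{Theory of Linear and Integer Programming}. Wiley, 1986.
\end{thebibliography}

\appendix

\section{Technical results on the scaling algorithm}\label{app:alg}

We analyze a random scale $t=\tau(p)$.
For $p$ uniform on $(0,1]$, we show that the expected operating cost is at most that of the relaxation.
Discarding the values $p<\beta$ then controls the investment cost.
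Until the final proof, assume $\rho>1$.

\subsection{The distribution of scales}

The product $\prod_{j\ge0}\min\{1,\lambda/\kappa^j\}$ is continuous and strictly increasing in $\lambda\in(0,1]$, with range $(0,1]$.
For $p\in(0,1]$, let $\lambda(p)$ be the value at which it equals $p$, and define
\[
\zeta_j(p)=\min\{1,\lambda(p)/\kappa^j\},
\qquad
W(p)=\sum_{j\ge0}\kappa^j\big(1-\zeta_j(p)\big)=\sum_{j\ge0}\big(\kappa^j-\lambda(p)\big)_+,
\qquad
\tau(p)=\frac{\lambda(p)}p .
\]
By~\eqref{eq:alpha}, $\lambda(\beta)=\nu$ and $W(\beta)=1$.

\begin{lemma}\label{lem:W}
These functions have the following properties.
\begin{enumerate}
\item[(a)] The function $\tau$ is continuous and nonincreasing, $1\le\tau(p)\le1/p$, and $\tau(p)\to\infty$ as $p\to0$.
\item[(b)] $W(p)=\int_p^1\tau(p')\,dp'$.
\item[(c)] If $z_0,z_1,\ldots\in(0,1]$ are eventually $1$ and have product $p$, then $\sum_j\kappa^j(1-z_j)\le W(p)$.
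\item[(d)] $W(p)\ge1-p/z+\kappa W(z)$ whenever $0<p\le z\le1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $\zeta_0=\lambda$, we have $\tau=\prod_{j\ge1}\max\{1,\kappa^j/\lambda\}$.
Together with $\lambda\le1$, this gives (a).

On an interval where exactly $k$ of the numbers $\kappa^j$ exceed $\lambda$, we have $dW/d\lambda=-k$ and $dp/d\lambda=kp/\lambda$.
Hence $W'=-\tau$ there.
Since $W$ is continuous and $W(1)=0$, (b) follows.

The function $z\mapsto\kappa^j(1-z)+\lambda(p)\ln z$ is maximized over $(0,1]$ at $\zeta_j(p)$.
Summing over $j$ gives (c), because the logarithms of both sequences sum to $\ln p$.
For (d), apply (c) to the sequence $p/z,\zeta_0(z),\zeta_1(z),\dots$.
\end{proof}

\begin{lemma}\label{lem:step}
For every $z\in(0,1]$,
\[
\rho\int_0^z\big(1-z\tau(p)\big)_+\,dp\ \le\ zW(z).
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:W}(a), there is a smallest $p_0>0$ with $z\tau(p_0)\le1$, and $p_0\le z$.
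By parts (b) and (d), the integral equals
\[
z-p_0-z\big(W(p_0)-W(z)\big)\ \le\ z(1-\kappa)W(z)=zW(z)/\rho .\qedhere
\]
\end{proof}

\subsection{The cost of one scenario}

\begin{lemma}\label{lem:scen}
Fix a scenario and let $F(\eta)=\phi_s(d_s-a_s^T\eta)$.
If $\xi$ is a finitely supported random plan in $\mathcal H$ with mean $\bar\eta$, then
\[
\int_0^1F\big(\eta(\tau(p))\big)\,dp\ \le\ \E F(\xi).
\]
\end{lemma}

\begin{proof}
Drop the index $s$.
Represent $\xi$ as a left-continuous step function on $(0,1]$, ordered so that the net load $x(p)=d-a^T\xi(p)$ is nondecreasing.
For a function $Q$ on $(0,1]$, define the average
\[
(\mathcal AQ)(p)=\tau(p)\int_0^{1/\tau(p)}Q(p')\,dp' .
\]

\emph{Step 1.}
The plan $(\mathcal A\xi)(p)$ is an average of plans in $\mathcal H$, so it is at most $\eta^{\max}$.
It is also at most $\tau(p)\bar\eta$, since $\xi\ge0$.
Hence $\eta(\tau(p))\ge(\mathcal A\xi)(p)$.
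Because $a\ge0$ and $\phi$ is nondecreasing,
\[
F\big(\eta(\tau(p))\big)\le\phi\big((\mathcal Ax)(p)\big).
\]

\emph{Step 2.}
Let $\underline\phi$ be the function~\eqref{eq:phi} with the rates $\underline h_j$ in place of $h_j$.
It is convex, nonnegative, and nondecreasing.
Let $\psi(u)=\max\{u,\rho u\}$.
The bounds $\underline h_j\le h_j\le\rho\,\underline h_j$ give
\[
\phi(x')-\phi(x)\le\psi\big(\underline\phi(x')-\underline\phi(x)\big)
\]
both when $x'\ge x$ and when $x'\le x$.
Put $Q=\underline\phi\circ x$.
Jensen's inequality gives $\underline\phi(\mathcal Ax)\le\mathcal AQ$, and $\psi$ is increasing.
With Step~1, we obtain
\[
\int_0^1F\big(\eta(\tau(p))\big)\,dp-\E F(\xi)\ \le\ \Psi(Q),
\qquad\textrm{where}\quad
\Psi(Q)=\int_0^1\psi(\mathcal AQ-Q)\,dp .
\]

\emph{Step 3.}
The functional $\Psi$ is subadditive and positively homogeneous, because $\psi$ is and $\mathcal A$ is linear.
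The step function $Q$ is a nonnegative combination of indicators of intervals $(z,1]$ with $0\le z<1$.
It thus suffices to show that $\Psi\le0$ on each indicator.
For $z=0$ the integrand vanishes.
For $z>0$, the operator $\mathcal A$ maps the indicator to $(1-z\tau(p))_+$, and $z\tau(p)<1$ for $p>z$.
The value of $\Psi$ is therefore
\[
\rho\int_0^z\big(1-z\tau(p)\big)_+\,dp-z\int_z^1\tau(p)\,dp,
\]
which is nonpositive by Lemmas~\ref{lem:W}(b) and~\ref{lem:step}.
\end{proof}

\subsection{The approximation guarantee}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
\emph{Lower bound.}
Given $\eta\in\mathcal H$, let $x_s=(d_s-a_s^T\eta)_+$ and choose $j$ with $\Gamma_{s,j-1}\le x_s\le\Gamma_{sj}$.
Set $\omega_{sj}=1$, $\eta_{sj}=\eta$, and $v_{sj}=x_s-\Gamma_{s,j-1}$, with the other variables of scenario $s$ equal to zero.
This is feasible for~\eqref{eq:env} with value $J(\eta)$, so $\Jenv\le J^*$.

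\emph{Upper bound.}
Take an optimal solution of~\eqref{eq:env}, and let $\xi_s$ equal $\eta_{sj}/\omega_{sj}$ with probability $\omega_{sj}$.
Indices with $\omega_{sj}=0$ have $\eta_{sj}=0$ and $v_{sj}=0$, and are omitted.
Then $\xi_s\in\mathcal H$ has mean $\bar\eta$.
In outcome $j$, the net load is at most $\Gamma_{s,j-1}+v_{sj}/\omega_{sj}\le\Gamma_{sj}$, so it costs at most $\phi_s(\Gamma_{s,j-1})+h_jv_{sj}/\omega_{sj}$.
Hence
\begin{equation}\label{eq:lottery}
\gamma^T\bar\eta+\frac1S\sum_s\E\,\phi_s(d_s-a_s^T\xi_s)\le\Jenv .
\end{equation}
If $\rho=1$, each $\phi_s$ is convex and Jensen's inequality gives $J(\bar\eta)\le\Jenv$.
If $\rho>1$, then
\[
\int_\beta^1\gamma^T\eta(\tau(p))\,dp\ \le\ W(\beta)\,\gamma^T\bar\eta=\gamma^T\bar\eta .
\]
Operating costs are nonnegative, so Lemma~\ref{lem:scen} also bounds their integrals over $[\beta,1]$.
Adding these bounds and using~\eqref{eq:lottery},
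\[
(1-\beta)J(\hat\eta)\ \le\ \int_\beta^1J\big(\eta(\tau(p))\big)\,dp\ \le\ \Jenv .
\]

\emph{Running time.}
Problem~\eqref{eq:env} has $O(SmK)$ variables and constraints.
The curve $\eta(t)$ is piecewise linear, has at most $K$ breakpoints, and is eventually constant.
Each net load is monotone along it, and so meets each level $\Gamma_{sj}$ in at most one interval.
Thus $J(\eta(t))$ is piecewise linear with $O(K+Sm)$ rational breakpoints.
Step~3 of the algorithm evaluates $J$ at these points and at $t=1$.

\emph{The constant.}
For $p<1$ we have $\tau(p)<1/p$, so $1=W(\beta)<\ln(1/\beta)$ and $\beta<1/e$.
Conversely, fix $p<1/e$ and an integer $k$ with $k(1-p^{1/k})>1$.
Lemma~\ref{lem:W}(c), with the first $k$ terms equal to $p^{1/k}$, gives $W(p)\ge\kappa^kk(1-p^{1/k})$.
This exceeds $1$ when $\kappa$ is close to $1$, and then $\beta>p$.
So $\beta\to1/e$ as $\rho\to\infty$.
\end{proof}

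\section{Technical results on hardness}

\subsection{The reduction}\label{app:gap}

A \emph{Label Cover} instance consists of a bipartite graph on $U\cup V$, label sets $\Sigma_U$ and $\Sigma_V$, and a map $\pi_{uv}:\Sigma_U\to\Sigma_V$ for each edge.
A labeling of the vertices satisfies the edge $uv$ if $\pi_{uv}$ maps the label of $u$ to the label of $v$.
We use the following consequence of the PCP theorem and parallel repetition.

\begin{theorem*}[Label Cover, \cite{ALMSS,Raz,Fei}]
For every $\delta>0$, it is NP-hard to distinguish instances in which some labeling satisfies all edges from instances in which every labeling satisfies at most a fraction $\delta$ of them.
This holds for biregular graphs whose degrees and label set sizes depend only on $\delta$.
\end{theorem*}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
The construction uses an integer $D$, and the analysis uses a threshold $\vartheta>0$.
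We choose these constants and $\delta$ at the end.
Let $H=\sum_{i=1}^D1/i$.

\emph{Step 1: construction.}
Create a project $(u,\ell)$ with unit cost $\gamma_0/|U|$ for each $u\in U$ and $\ell\in\Sigma_U$.
Draw a \emph{star} by choosing $v\in V$ uniformly and then choosing neighbors $u_1,\dots,u_D$ of $v$ independently and uniformly.
By biregularity, each $u_i$ is uniform on $U$.
A star and a plan $\eta$ determine the vector
\[
\mu(r)=\sum_{i=1}^D\frac1{iH}\sum_{\ell:\,\pi_{u_iv}(\ell)=r}\eta_{u_i\ell},
\qquad r\in\Sigma_V .
\]
Draw independent copies $Z_{j,r}$ of $Z_j$, and define $\mathbf a_j$ by $\mathbf a_j^T\eta=\sum_rZ_{j,r}\,\mu(r)$.
Given $v$, this experiment has a constant number of outcomes with fixed rational probabilities.
So the $\mathbf a_j$ can be written as uniform over lists of a common length $O(|V|)$.

Let $M_u=\sum_\ell\eta_{u\ell}$.
The weights $1/(iH)$ sum to one, so $\E\|\mu\|_1=\E_uM_u=\gamma^T\eta/\gamma_0$.
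Therefore
\begin{equation}\label{eq:star}
J(\eta)=\E_{\mathrm{star}}\Big[\gamma_0\|\mu\|_1+\sum_j\E_Z F_j\Big(\sum_rZ_{j,r}\,\mu(r)\Big)\Big].
\end{equation}

\emph{Step 2: satisfiable instances.}
Let $\eta$ be the indicator of a labeling that satisfies all edges.
For every star, $\mu$ is the unit vector at the label of $v$.
Hence $J(\eta)=\Vy$.

\emph{Step 3: otherwise, $\mu$ is spread out.}
Suppose every labeling satisfies at most a fraction $\delta$ of the edges.
It suffices to consider plans with $J(\eta)\le\Vn$, and these have $\E_uM_u\le\bar M=\Vn/\gamma_0$.
Call a star \emph{light} if $M_{u_i}/(iH)\le\vartheta$ for all $i$.
By the union bound,
\begin{equation}\label{eq:light}
\Pr[\textrm{not light}]\ \le\ \sum_{i\ge1}\Pr_u\Big[\frac{M_u}{\vartheta H}>i\Big]\ \le\ \frac{\bar M}{\vartheta H}.
\end{equation}
The harmonic weights were chosen to make this bound vanish as $D$ grows.

Give each $u$ the random label $\ell$ with probability $\eta_{u\ell}/M_u$, or a fixed label if $M_u=0$.
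Let $P_{uv}$ be the distribution of its image under $\pi_{uv}$, and let $\bar P_v$ be the average of $P_{uv}$ over the neighbors of $v$.
Labeling each $v$ by a most likely element of $\bar P_v$ satisfies an expected fraction $\E_v\|\bar P_v\|_\infty$ of the edges.
For $i\ne i'$, the vertices $u_i$ and $u_{i'}$ are independent given $v$, so
\[
\E\langle P_{u_iv},P_{u_{i'}v}\rangle=\E_v\|\bar P_v\|_2^2\le\E_v\|\bar P_v\|_\infty\le\delta .
\]
Now $\mu=\sum_i\frac{M_{u_i}}{iH}P_{u_iv}$.
On a light star, expanding the square gives
$\|\mu\|_2^2\le\vartheta\|\mu\|_1+\vartheta^2\sum_{i\ne i'}\langle P_{u_iv},P_{u_{i'}v}\rangle$.
Hence
\begin{equation}\label{eq:spread}
\E\big[\ones_{\mathrm{light}}\,\|\mu\|_2^2\big]\le\vartheta\bar M+\vartheta^2D^2\delta .
\end{equation}

\emph{Step 4: the fluctuations average out.}
Given the star, $\sum_rZ_{j,r}\,\mu(r)$ has mean $\|\mu\|_1$ and variance $\operatorname{Var}(Z_j)\|\mu\|_2^2$.
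Let $C=\sum_j\operatorname{Lip}(F_j)\operatorname{Var}(Z_j)^{1/2}$.
The bracket in~\eqref{eq:star} is then at least
\[
\gamma_0\|\mu\|_1+\sum_jF_j(\|\mu\|_1)-C\|\mu\|_2\ \ge\ \Vn-C\|\mu\|_2 .
\]
The bracket is also nonnegative, so we may keep only the light stars.
By~\eqref{eq:light}, \eqref{eq:spread}, and the Cauchy--Schwarz inequality,
\[
J(\eta)\ \ge\ \Vn\Big(1-\frac{\bar M}{\vartheta H}\Big)-C\big(\vartheta\bar M+\vartheta^2D^2\delta\big)^{1/2}.
\]
Choose $\vartheta$ small, then $D$ large, and then $\delta$ small.
This makes the right side at least $\Vn-\epsilon$.
\end{proof}

\paragraph{Conversion to planning instances.}
Fix a network with all projects at one bus.
Suppose each $F_j(t)$ is a positive rational multiple of the planner's cost in a scenario where the projects make a rational multiple of $t$ available.
Then the objectives of Theorem~\ref{thm:gap} are, up to a constant factor, instances of~\eqref{eq:plan}.
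To see this, repeat each scenario a constant number of times so that all weights are equal, and change the unit of capacity so that all availabilities are at most one.

These instances are $(\Vn/\Vy)$-hard.
Given $1\le r'<\Vn/\Vy$, choose $\epsilon$ with $r'\Vy<\Vn-\epsilon$.
An $r'$-approximation returns a plan of cost below $\Vn-\epsilon$ exactly in the satisfiable case.
Likewise, an $r'$-bound returns at most $\Vy$ exactly in that case.

\subsection{The single-bus instance}\label{app:bus}

We construct scenarios in which each additional unit of wind saves exactly what it costs, until all thermal generation is displaced.

\begin{proof}[Proof of Theorem~\ref{thm:bus}]
Use only two technologies that attain $\rho$ in~\eqref{eq:ratios}.
Normalize their costs to the planner so that the one dispatched first costs $\rho$ and the other costs $1$.

Let $z_j=\min\{1,\nu/\kappa^j\}$, and let $k$ be the last index with $z_k<1$.
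The first equation of~\eqref{eq:alpha} shows that $k\ge1$ and that $\nu$ is rational.
Define $T_1>\dots>T_{k+2}$ by
\[
T_j=\frac1{z_jz_{j+1}\cdots z_k}\quad(1\le j\le k),\qquad T_{k+1}=1,\qquad T_{k+2}=0 .
\]
For $1\le j\le k+1$, let $\Delta_j=T_j-T_{j+1}$ and $q_j=\kappa^{j-1}/\rho$.
Give the first unit capacity $1$ and the second capacity $\max_jT_j/\Delta_j$, and let $\phi$ be the resulting function~\eqref{eq:phi}.
Take $N=k+1$, $\gamma_0=1$, and
\[
F_j(t)=q_j\Delta_j\,\phi\Big(\frac{T_j-t}{\Delta_j}\Big).
\]
This corresponds to demand $T_j/\Delta_j$ and available wind $t/\Delta_j$.
The function $F_j$ has slope $-q_j$ on $[0,T_{j+1}]$, has slope $-\rho q_j$ on $[T_{j+1},T_j]$, and is zero afterwards.

On $[T_{j+1},T_j]$, the slope of $\sum_iF_i$ is
\[
-\sum_{i<j}q_i-\rho q_j=-(1-\kappa^{j-1})-\kappa^{j-1}=-1 .
\]
Thus $t+\sum_jF_j(t)=\max\{t,T_1\}$.
In particular, $\Vn=T_1=\sum_jF_j(0)$.

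Let $Z_j$ equal $T_j$ with probability $1/T_j$ and zero otherwise.
Then $\E F_j(Z_j)=F_j(0)-F_j(0)/T_j$, and $F_j(0)/T_j=\kappa^{j-1}(1-\kappa T_{j+1}/T_j)$.
The ratio $T_{j+1}/T_j$ is $z_j$ for $j\le k$ and zero for $j=k+1$.
Hence
\[
\Vy=1+T_1-\sum_{j=0}^k\kappa^j+\sum_{j=1}^k\kappa^jz_j=T_1-\sum_{j=1}^k\kappa^j(1-z_j).
\]
By~\eqref{eq:alpha}, $\sum_{j=0}^k\kappa^j(1-z_j)=1$, so the last sum above equals $z_0$.
Also $\beta=z_0/T_1$.
Therefore $\Vy=(1-\beta)T_1$ and $\Vn/\Vy=\alpha(\rho)$.
Theorem~\ref{thm:gap} and the conversion above complete the proof.
\end{proof}

\subsection{The six-bus instance}\label{app:net}

\begin{proof}[Proof of Theorem~\ref{thm:net}]
Relabel the technologies so that $r_1=h_1/c_1$ is the largest of the ratios $h_j/c_j$ and $r_2=h_2/c_2$ is the smallest.
Then $\sigma=r_1/r_2$, and the order of $c_1$ and $c_2$ will not matter.
Fix a rational $\epsilon\in(0,1)$ and let $b=1+3\epsilon$.

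\emph{Step 1: the network.}
Choose a rational $B_4>0$ small enough that
\[
B_5=1/c_1-B_4>0,\qquad B_6=1/c_2-(1+\epsilon)B_4>0 .
\]
Buses 1 and 2 hold units of technologies 1 and 2, and bus 3 holds all the projects.
Connect them to the load buses 4, 5, and 6 with the following susceptances, where a dash means that there is no line.
\[
\begin{array}{l|ccc}
 & \textrm{bus 4} & \textrm{bus 5} & \textrm{bus 6}\\\hline
\textrm{line from bus 1} & B_4 & B_5 & -\\
\textrm{line from bus 2} & (1+\epsilon)B_4 & - & B_6\\
\textrm{line from bus 3} & 2\epsilon B_4 & bB_5 & B_6\\\hline
\textrm{demand} & bB_4 & 3bB_5 & 2B_6\\
\textrm{existing renewable power} & 0 & 2bB_5 & 2B_6
\end{array}
\]
These seven lines and the two thermal units have limits large enough never to bind.
Add lines 4--5 and 4--6 with unit susceptance.
We set their limits to zero for now and make them positive in Step~4.

\emph{Step 2: the dispatch.}
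The zero limits let us take $\theta_4=\theta_5=\theta_6=0$.
Buses 1, 2, and 3 then produce $\theta_1/c_1$, $\theta_2/c_2$, and $\chi\theta_3$, where $\chi=2\epsilon B_4+bB_5+B_6$.
If the power available at bus 3 is $\chi Y$, problem~\eqref{eq:dispatch} becomes
\[
\begin{array}{ll}
\textrm{minimize}\quad & \theta_1+\theta_2\\[0.25em]
\textrm{subject to} & \theta_1+(1+\epsilon)\theta_2+2\epsilon\theta_3=b\\[0.25em]
& b\le\theta_1+b\theta_3\le3b,\quad \theta_2+\theta_3\le2\\[0.25em]
& \theta_1,\theta_2\ge0,\quad 0\le\theta_3\le Y .
\end{array}
\]
Eliminate $\theta_1$ using the equality.
The constraint $\theta_1+b\theta_3\ge b$ becomes $\theta_2\le\theta_3$.
So $(\theta_2,\theta_3)$ lies in the triangle with vertices $(0,0)$, $(1,1)$, and $(0,2)$.
At these vertices $\theta_1$ equals $b$, $0$, and $1-\epsilon$, respectively.
Hence $\theta_1\ge0$ and $\theta_1+b\theta_3\le3b$ hold on the whole triangle.

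The objective is $b-\epsilon(\theta_2+2\theta_3)$.
For a given $\theta_3$, the best choice is $\theta_2=\Lambda(\theta_3)$, where $\Lambda(Y)=(1-|Y-1|)_+$.
Since $\Lambda(\theta_3)+2\theta_3$ is strictly increasing, the unique solution has $\theta_3=\min\{Y,2\}$ and $\theta_2=\Lambda(Y)$.
The planner's cost $F(Y)=r_1\theta_1+r_2\theta_2$ therefore interpolates linearly between
\[
F(0)=br_1,\qquad F(1)=r_2,\qquad F(2)=(1-\epsilon)r_1,
\]
and is constant for $Y\ge2$.
In particular, $(1-\epsilon)r_1(1-\Lambda(Y))\le F(Y)\le br_1$.

\emph{Step 3: the gap.}
Take $\gamma_0=\epsilon$ and $F_j(t)=F(2^jt)/N$ for $j=1,\dots,N$.
We claim that $\sum_j\Lambda(2^jt)\le2$ for all $t\ge0$.
If any term is nonzero, let $Y<2$ be the largest argument of a nonzero term.
The sum is then at most $(2-Y)+Y/2+Y/4+\dots=2$.
It follows that
\[
\Vn\ge(1-\epsilon)(1-2/N)\,r_1 .
\]
Let $Z_j$ equal $2^{-j}$ with probability $1-\epsilon$ and $(1-(1-\epsilon)2^{-j})/\epsilon$ otherwise.
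Then $\E Z_j=1$ and
\[
\Vy\le\epsilon+r_2+\epsilon br_1 .
\]
As $\epsilon\to0$ and $N\to\infty$, the ratio of these two bounds tends to $\sigma$.

\emph{Step 4: positive line limits.}
We use the following stability result~\cite[Theorem~10.5]{Sch}.
For a fixed matrix $G$ and cost vector, there is a constant $C'$ such that, whenever the linear programs with constraints $Gx\le p$ and $Gx\le p'$ both have optimal solutions, every optimal solution of one lies within $C'\|p-p'\|_\infty$ of an optimal solution of the other.

Both $Y$ and the line limits enter~\eqref{eq:dispatch} only through the right-hand side.
So, for a sufficiently small positive rational limit on lines 4--5 and 4--6, every optimal dispatch costs the planner within $\epsilon$ of $F(Y)$, uniformly in $Y$.
The scenario weights sum to one, so $J$ changes by at most $\epsilon$ at every plan, however ties are broken.
The ratio between the two cases of Theorem~\ref{thm:gap} can therefore still be made arbitrarily close to $\sigma$, which proves the theorem.
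\end{proof}

\end{document}
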